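\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Exchange}{\textsc{Exchange}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{var}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\Drift}{Drift}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Pointwise Consistent Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In consistent low-rank approximation, an algorithm receives the rows of a matrix one at a time and maintains a $k$-dimensional subspace whose cost is within a factor $1+\eps$ of optimal. Its recourse measures the movement of the subspace as a whole, and must grow linearly with $k$. We ask how much of this movement any single vector has to bear. We give a deterministic algorithm under which the projection of \emph{every} unit vector, and also its vector of $k$ features, has total squared movement $O\left((1+\Lambda/\eps)\operatorname{polylog}(2k)\right)$. Here $\Lambda$ is the logarithm of the ratio between the last and the first nonzero optimal cost. The bound needs no spectral gap, has no further dependence on the size of the matrix, and holds along every subsequence of times. It is optimal up to the $\operatorname{polylog}(2k)$ factor, even offline. On $n\times d$ integer matrices with entries bounded by $M$, the same algorithm has total recourse $\frac{k}{\eps}\log(ndM)\operatorname{polylog}(2k)$, which improves the $\frac{k^{3/2}}{\eps^2}\operatorname{polylog}(ndM)$ bound of Woodruff and Zhou. Finally, we show that anti-Hadamard-type matrices, which are harmless for total recourse, can force $\Omega(k/\eps)$ movement onto one vector, so $\Lambda$ cannot be replaced by $\log(ndM)$.
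\end{abstract}

\section{Introduction}
A rank-$k$ approximation of a dataset $A\in\R^{n\times d}$ is specified by a matrix $V\in\R^{k\times d}$ with orthonormal rows, called the factors, and its cost is $\|A-AV^\top V\|_F^2$. The factors are usually computed in order to be applied to other vectors. An item $q\in\R^d$ is stored as the feature vector $Vq$ or denoised to $V^\top Vq$, and a linear model $w\in\R^k$ on the features acts on raw inputs through $V^\top w$.

\paragraph{Consistency.}
When the rows of $A$ arrive in a stream, the factors have to be revised, and everything derived from them goes stale. Woodruff and Zhou~\cite{WZ26} therefore asked for near-optimal factors $V_1,\ldots,V_n$ whose projections $P_t=V_t^\top V_t$ have small \emph{total recourse} $\sum_t\|P_t-P_{t-1}\|_F^2$. They showed that this quantity can be polylogarithmic in the stream length, but that it must be at least linear in $k$.

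\paragraph{Who bears the recourse?}
Total recourse is the sum of $\sum_t\|P_tq-P_{t-1}q\|^2$ over the vectors $q$ of an orthonormal basis. The owner of one item or one model cares about one such term. A total of $k$ could mean that $k$ different directions each move once, or that the same item is displaced $k$ times. If all rows are multiples of coordinate vectors, one can try to share the burden by keeping a counter for each coordinate. In general there is no preferred basis, and we would like to protect all vectors at once:
\begin{quote}
\emph{Can a near-optimal rank-$k$ approximation be maintained so that no vector moves much more than it would have to for $k=1$?}
\end{quote}

\subsection{Our Contributions}
We show that the answer is yes, up to a factor polylogarithmic in $k$.

\paragraph{Formal model.}
Let $1\le k<d$ and $\eps\in(0,1]$. Let $A_t$ consist of the first $t$ rows of $A$, and let $\OPT_t$ be its optimal rank-$k$ cost. After seeing $A_t$, the algorithm outputs $V_t\in\R^{k\times d}$ with orthonormal rows such that $\|A_t-A_tP_t\|_F^2\le(1+\eps)\OPT_t$. We define its \emph{pointwise recourse} as
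\[\max_{\|q\|=1}\sum_{t=2}^n\|P_tq-P_{t-1}q\|^2=\Big\|\sum_{t=2}^n(P_t-P_{t-1})^2\Big\|.\]
This is the operator norm of the matrix whose trace is the total recourse.

A sum of squared steps can be small merely because a long distance is covered slowly. We prove our upper bounds for a stronger measure without this defect. The \emph{drift} of a sequence of vectors is its square variation,
\[\Drift(y_t)=\max_{t_0<t_1<\dots<t_m}\sum_{i=1}^m\|y_{t_i}-y_{t_{i-1}}\|^2,\]
where the maximum is over subsequences of any length. Lastly, let $\Lambda=\ln(\OPT_n/\OPT_{\min})$, where $\OPT_{\min}$ is the first nonzero value of $\OPT_t$. If there is none, let $\Lambda=0$.

\paragraph{Theoretical results.}
Our main result controls projections, feature vectors, and linear models together.

\begin{theorem}\label{thm:main}
There is a deterministic online algorithm that maintains a $(1+\eps)$-approximation at all times and satisfies, for all unit vectors $q\in\R^d$ and $w\in\R^k$,
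\[\Drift(P_tq)+\Drift(V_tq)+\Drift(V_t^\top w)=O\left(\Big(1+\frac{\Lambda}{\eps}\Big)\log^{11}(2k)\right).\]
In particular, its pointwise recourse obeys the same bound.
\end{theorem}

Thus an index that refreshes the stored features of an item $q$ whenever they are off by $\alpha\|q\|$ refreshes \emph{each} item only $O(\alpha^{-2}(1+\Lambda/\eps)\log^{11}(2k))$ times. The guarantee holds even if the stream adapts to the outputs and $q$ is chosen in hindsight.

If the nonzero singular values of all prefixes lie within a factor $\kappa$ of one another, then $\Lambda\le\ln(n\kappa^2)$. Hence $\Lambda=O(\log n)$ for the streams of polynomial online condition number considered in~\cite{WZ26}. For integer matrices with entries bounded by $M$, our proof gives drift $O(\frac1\eps\log(ndM)\log^{11}(2k))$ from the moment the rank reaches $2k$.

Spreading the movement costs little in the aggregate.

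\begin{theorem}\label{thm:total}
The algorithm of Theorem~\ref{thm:main} has total recourse $O(k(1+\Lambda/\eps)\log^{11}(2k))$. If $A$ has integer entries of magnitude at most $M$, then its total recourse is $O(\frac{k}{\eps}\log(ndM)\log^{12}(2k))$, whatever the value of $\Lambda$.
\end{theorem}

For comparison, the bounds in~\cite{WZ26} are $O(\frac{k}{\eps^2}\log^3n)$ under polynomial online condition number and $\frac{k^{3/2}}{\eps^2}\operatorname{polylog}(ndM)$ for integer matrices. We know of no earlier bound on pointwise recourse, for relative error, beyond those implied by these two. Next, the factor $\Lambda/\eps$ in Theorem~\ref{thm:main} is necessary for every $k$.

\begin{theorem}\label{thm:lb}
For all $k\ge1$, $\eps\le\frac14$, and $\Lambda_0\ge1$, there is a stream with $\Lambda\le\Lambda_0$ on which every sequence of $(1+\eps)$-approximations has pointwise recourse $\Omega(\Lambda_0/\eps)$.
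\end{theorem}

Theorem~\ref{thm:total} might suggest that $\Lambda$ can be replaced by $\log(ndM)$ in Theorem~\ref{thm:main} as well. Here the two measures differ.

\begin{theorem}\label{thm:anti}
For all odd $k\ge3$ and $\eps\le\frac1{100}$, there is a stream of $O(k^2/\eps^2)$ rows in $\{0,1,-2\}^{k+1}$ on which every sequence of $(1+\eps)$-approximations has pointwise recourse $\Omega(k/\eps)$.
\end{theorem}

Since pointwise recourse is at most total recourse, Theorems~\ref{thm:total} and~\ref{thm:anti} determine the worst case of both measures on integer matrices up to logarithmic factors. We have not optimized the exponent $11$, and we do not know whether Theorem~\ref{thm:main} needs any dependence on $k$. Nor do we optimize time or space: the algorithm performs polynomially many exact operations on $d\times d$ matrices per row.

\paragraph{Organization of the paper.}
Section~\ref{sec:simple} treats some simple sequences of small drift. Section~\ref{sec:alg} builds the algorithm from them and proves Theorems~\ref{thm:main} and~\ref{thm:total}. Section~\ref{sec:lb} proves the lower bounds.

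\subsection{Related Work}
\subsubsection{Related Work: Consistency}
The closest work is~\cite{WZ26}. We take from it the model, the division of the stream into epochs of nearly constant optimal cost, the idea of sacrificing the least valuable of the top $k$ directions, and the alternating pattern of the lower bound. Our treatment of exponentially small costs in Theorem~\ref{thm:total} follows their extension of an argument of Clarkson and Woodruff~\cite{CW09}.

Consistent clustering~\cite{LV17,FLNS21} counts changes to the set of centers. Later work on label consistency~\cite{MNP23,CFH25,GGM25} looks instead at the labels that the points receive. Our question is in the same spirit, although we bound the movement of every vector in $\R^d$, whether or not it occurs in the stream.

\paragraph{Online PCA.}
In online PCA~\cite{BGKL15,KL15,BLVZ19,BDM20}, each point is embedded irrevocably, at the price of more than $k$ output dimensions. We keep exactly $k$ dimensions. Our rule for retiring a direction once it has accumulated too much mass is adapted from the rule for adding a direction in~\cite{BGKL15,KL15}.

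\paragraph{Square variation.}
The dyadic decomposition in Section~\ref{sec:simple} is the classical Rademacher--Menshov argument; see~\cite{LL12} for its use with square variation. We also use the variational formula for the parallel sum of two matrices~\cite{AD69}.

\subsubsection{Related Work: Strawman Approaches}
\paragraph{Recomputing only when necessary.}
Consider the algorithm that keeps its subspace until it ceases to be a $(1+\eps)$-approximation, and then recomputes the SVD. Let $d=k+1$, with coordinates $e_0,\ldots,e_k$, so that a solution is described by its unit normal. Put $v_j=(e_0+e_j)/\sqrt2$ and choose $0<\eta_1\ll\dots\ll\eta_k\ll\eps$. Insert rows with Gram matrix $\eta_1(I-v_1v_1^\top)$, and then an orthonormal basis ending in $v_1$. The normal is now $v_1$. For $j=1,\ldots,k-1$, insert rows with Gram matrix $\eta_{j+1}(I-v_{j+1}v_{j+1}^\top)$, and then the row $2e_j$.

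The small rows trigger no change. The row $2e_j$ raises the cost from about $1$ to about $3$, and the recomputed normal is arbitrarily close to $\pm v_{j+1}$. The projection of $e_0$ therefore moves by a constant in every round. The pointwise recourse is $\Omega(k)$, although $\Lambda\le\eps$ and the total recourse is only $O(k)$. On this stream Theorem~\ref{thm:main} gives $O(\log^{11}(2k))$.

\paragraph{Row sampling.}
Online ridge leverage score sampling~\cite{BDM20} shortens the stream to about $k/\eps^2$ rows. Any bound obtained by counting the surviving rows is still at least $k$.

\subsection{Technical Overview}
\paragraph{Warm-up: nested subspaces.}
The increments of a nested sequence of projections are orthogonal, so every unit vector has drift at most $1$, however many dimensions are added. Our aim is to cut the stream into few phases, and within each phase to stay close to a difference of two nested sequences. It is convenient to work with the \emph{discarded} space $\ker P_t$. If a direction $z$ can no longer be discarded, we retire it and compensate with the next vector from a fixed list. The retired vectors span one nested sequence, and together with the used part of the list they span another.

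\paragraph{Bending instead of retiring.}
We cannot retire a direction for every new row, because each replacement costs accuracy. Yet a very long row is expensive even if it is almost orthogonal to the discarded space. We therefore bend the discarded space away from the new rows by maps $I-F$, where $F=E(E+hI)^{-1}$ and $E$ accumulates the rows. The stiffness $h$ of a direction is its distance below a threshold $\lambda$ in the spectrum. A direction is retired only when it would bend too far. The matrices $F$ increase with time, so they too have constant drift.

\paragraph{Choosing the threshold.}
The damage from bending and retiring is bounded by the decrease of $\sum_i(\lambda-\beta_i)_+$, where the $\beta_i$ are the squared singular values. A high threshold provides many replacements, but a low one is needed for accuracy, and a large cluster of singular values can prevent any one threshold from doing both. We monitor two adjacent thresholds from a geometric grid of size $O(\log 2k)$. Whenever a phase ends, a potential attached to one of them has dropped by an inverse polylogarithmic fraction. Thus there are only $\operatorname{polylog}(2k)$ phases while the optimal cost grows by a factor $1+\eps/10$.

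\paragraph{Orthonormalization.}
The factors are a smooth function of these monotone sequences. This bounds their movement in Frobenius norm, but it does not bound the movement of a given vector, since in a product $X_tY_tq$ the matrix $X_t$ acts on a moving input. We show that each multiplication loses a logarithmic factor. By allowing only an inverse polylogarithmic amount of bending, we make the power series for the orthonormalized factors converge despite these losses.

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\ip XY=\Trace(X^\top Y)$, and $\preceq$ for the positive semidefinite order. Projections are orthogonal. We write $x_+=\max(x,0)$, and apply this to symmetric matrices through their eigenvalues. For a sequence, $\Delta X_t=X_t-X_{t-1}$. Throughout,
\[r=d-k,\qquad L=\log_2(2k),\qquad B_t=A_t^\top A_t,\]
and $\beta_1(t)\le\dots\le\beta_d(t)$ are the eigenvalues of $B_t$ in \emph{increasing} order. Each $\beta_i(t)$ is nondecreasing in $t$. The cost of $P_t$ is $\ip{B_t}{I-P_t}$, and $\OPT_t=\sum_{i\le r}\beta_i(t)$ by the Eckart--Young theorem.

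For $E\succeq0$ and $h>0$, the matrix $E(E+hI)^{-1}=I-h(E+hI)^{-1}$ lies between $0$ and $I$ and is nondecreasing in $E$. Diagonalizing $E$ shows that for every vector $u$,
\begin{equation}\label{eq:parallel}
h\cdot u^\top E(E+hI)^{-1}u=\min_y\left(y^\top Ey+h\|u-y\|^2\right).
\end{equation}
Finally, if $f$ is $C$-Lipschitz on an interval containing the spectra of symmetric matrices $X$ and $Y$, then expanding in the two eigenbases gives
\begin{equation}\label{eq:lip}
\|f(X)-f(Y)\|_F\le C\|X-Y\|_F.
\end{equation}

\section{Simple Sequences with Small Drift}\label{sec:simple}
For a sequence of matrices $X=(X_1,\ldots,X_m)$, put $X_0=0$ and define
\[v(X)=\max_{\|q\|=1}\Drift(X_0q,X_1q,\ldots,X_mq)^{1/2},\qquad\vn X=\max\{v(X),v(X^\top)\}.\]
Operations on sequences are termwise. This is a norm, it is at least $\max_t\|X_t\|$, and it does not increase when terms are deleted or repeated in place. If $0\preceq X_1\preceq\dots\preceq X_m\preceq I$, then $\vn X\le1$, because every increment $D$ satisfies $D^2\preceq D$.

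\subsection{Exchanging Directions}
The procedure \Exchange{} is initialized with an orthonormal basis $u_1,\ldots,u_d$ and receives up to $k$ orthonormal vectors $z_1,z_2,\ldots$ online. After $c$ of them, let $\nu(c)$ be the least index for which $z_1,\ldots,z_c,u_1,\ldots,u_{\nu(c)}$ span a space of dimension $r+c$. Let $T^{(c)}$ project onto this space, and set
\[Z^{(c)}=\sum_{i\le c}z_iz_i^\top,\qquad S^{(c)}=T^{(c)}-Z^{(c)}.\]
Then $S^{(c)}$ is a projection of rank $r$ that annihilates $z_1,\ldots,z_c$, and $r\le\nu(c)\le r+c$.

\begin{lemma}\label{lem:exchange}
\Exchange{} can maintain $W^{(c)}\in\R^{k\times d}$ with orthonormal rows and $(W^{(c)})^\top W^{(c)}=I-S^{(c)}$, such that $\vn S\le2$ and $\vn W\le3$. Moreover, for $c<c'$, both $\|S^{(c')}-S^{(c)}\|_F^2$ and $\|W^{(c')}-W^{(c)}\|_F^2$ are at most $4(c'-c)$.
\end{lemma}
\begin{proof}
A new vector raises the dimension of a span by at most one, so $\nu(c)$ is nondecreasing. Hence $T^{(c)}=T^{(c-1)}+y_cy_c^\top$ for orthonormal vectors $y_1,y_2,\ldots$. Let $W^{(0)}$ have rows $u_{r+1}^\top,\ldots,u_d^\top$, and put
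\[W^{(c)}=W^{(0)}C,\qquad C=I-T^{(c)}+\sum_{i\le c}y_iz_i^\top.\]
The vectors $y_i,z_i$ for $i\le c$ lie in the range of $T^{(c)}$. Therefore $C^\top C=I-S^{(c)}$ and $CC^\top=I-T^{(0)}=(W^{(0)})^\top W^{(0)}$, which gives the two identities required of $W^{(c)}$.

The sequences $I$, $T$, and $Z$ are nondecreasing, so each has norm at most $1$. The same bound holds for $\sum_{i\le c}y_iz_i^\top$ by orthonormality. The triangle inequality gives $\vn S\le2$ and $\vn W\le3$. Between $c$ and $c'$, each of $T$, $Z$, and $\sum y_iz_i^\top$ changes by $\sqrt{c'-c}$ in Frobenius norm, which gives the last claim.
\end{proof}

This already handles the \emph{initial period}, in which $\OPT_t=0$. We run \Exchange{} on any basis, feed it the Gram--Schmidt orthonormalization of the rows, and output $W^{(c)}$. The cost is zero, all drifts are $O(1)$, and the total recourse is $O(k)$.

\subsection{Products of Sequences}
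Fix an integer $g\ge1$ and consider sequences of length at most $m=2^{g-1}$. The hypotheses of the next two lemmas are inherited by subsequences. So in proving them it suffices to bound sums over consecutive increments, and we may pad the length to $m$ by repeating the last term.

The dyadic intervals $(a,b]\subseteq(0,m]$ fall into $g$ levels, each consisting of disjoint intervals. Every interval $(0,t-1]$ or $(t,m]$ is a disjoint union of at most $g$ of them. By Cauchy--Schwarz, for any matrices $D_t$ and vectors $y_t$,
\begin{align}
\sum_t\|D_t(y_{t-1}-y_0)\|^2&\le g\sum_{\text{dyadic }(a,b]}\ \sum_{t>b}\|D_t(y_b-y_a)\|^2,\label{eq:past}\\
\sum_t\|D_t(y_m-y_t)\|^2&\le g\sum_{\text{dyadic }(a,b]}\ \sum_{t\le a}\|D_t(y_b-y_a)\|^2.\label{eq:future}
\end{align}

\begin{lemma}\label{lem:product}
$\vn{XY}\le2g\vn X\vn Y$.
\end{lemma}
\begin{proof}
Let $q$ be a unit vector and write $\Delta(XY)_t=X_t\Delta Y_t+\Delta X_tY_{t-1}$. First, $\sum_t\|X_t\Delta Y_tq\|^2\le v(X)^2v(Y)^2$. Next apply~\eqref{eq:past} with $D_t=\Delta X_t$ and $y_t=Y_tq$. The interval $(a,b]$ contributes at most $v(X)^2\|y_b-y_a\|^2$, so each level contributes at most $v(X)^2v(Y)^2$. Hence $v(XY)\le(1+g)v(X)v(Y)$. The same argument applies to $Y^\top X^\top$.
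\end{proof}

The next lemma shows that one particular product has small norm, although neither of its factors need be small.

\begin{lemma}\label{lem:small}
Let $0\preceq F_1\preceq\dots\preceq F_m\preceq I$, and let $U_1\succeq\dots\succeq U_m$ be projections with $\|U_tF_tU_t\|\le\eta$ for all $t$. Then $\vn{FU}\le3g\sqrt\eta$.
\end{lemma}
\begin{proof}
Put $F_0=0$ and $U_0=U_1$, and let $q$ be a unit vector. If $0\preceq D\preceq F_t$, then $\|D^{1/2}U_t\|^2\le\eta$, and so
\begin{equation}\label{eq:D}
\|DU_t\|^2\le\eta,\qquad\|U_tDq\|^2\le\eta\cdot q^\top Dq.
\end{equation}
To bound $v(FU)$, write
\[\Delta(FU)_t=F_{t-1}\Delta U_t+\Delta F_tU_m+\Delta F_t(U_t-U_m).\]
Since $\Delta U_t=U_{t-1}\Delta U_t$, we get $\sum_t\|F_{t-1}\Delta U_tq\|^2\le\eta\sum_t\|\Delta U_tq\|^2\le\eta$. For every $z$ in the range of $U_a$,
\[\sum_{t\le a}\|\Delta F_tz\|^2\le z^\top F_az\le\eta\|z\|^2.\]
With $z=U_mq$, this bounds the sum for the second term by $\eta$. With $z=(U_a-U_b)q$, it shows that each level contributes at most $\eta$ in~\eqref{eq:future}, so the sum for the third term is at most $g^2\eta$. Thus $v(FU)\le(g+2)\sqrt\eta$.

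For the transpose, write $\Delta(UF)_t=U_t\Delta F_t+\Delta U_tF_{t-1}$. By~\eqref{eq:D}, $\sum_t\|U_t\Delta F_tq\|^2\le\eta$, and
\[\sum_{t>b}\|\Delta U_t(F_b-F_a)q\|^2\le\|U_b(F_b-F_a)q\|^2\le\eta\cdot q^\top(F_b-F_a)q.\]
So each level contributes at most $\eta$ in~\eqref{eq:past}, and $v(UF)\le(g+1)\sqrt\eta$.
\end{proof}

\section{Algorithm for Relative Error}\label{sec:alg}
Let $\delta=c_0L^{-9}$, where $c_0\le\frac1{66}$ is a positive absolute constant fixed in Lemma~\ref{lem:phase}.

\paragraph{Epochs.}
After the initial period, the stream is divided into epochs. An epoch that starts at time $t_0$ consists of the times $t\ge t_0$ with $\OPT_t\le(1+\frac\eps{10})\OPT_{t_0}$. There are $O(1+\Lambda/\eps)$ epochs. Within an epoch we rescale the matrix so that $\frac\eps{10}\OPT_{t_0}=1$. It then suffices to achieve additive error $10$. Put $\ell=\beta_r(t_0)$. Throughout the epoch,
\begin{equation}\label{eq:epoch}
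\sum_{i\le r}(\beta_i(t)-\ell)_+\le\sum_{i\le r}(\beta_i(t)-\beta_i(t_0))\le1.
\end{equation}
Define
\[\Psi_t(x)=\sum_{i=1}^d(x-\beta_i(t))_+,\qquad\rho_t(x)=\sum_{i=r}^d(x-\beta_i(t))_+.\]

\paragraph{Phases.}
Each epoch is divided into phases. At the start $s$ of a phase, write $\beta_i=\beta_i(s)$ and let $u_1,\ldots,u_d$ be a corresponding orthonormal eigenbasis. Let $\gamma$ be the least number $2^i$, $i\in\mathbb Z$, with $\rho_s(\ell+\gamma)\ge1$, and set
\[\lambda=\ell+\gamma,\qquad\mu=\ell+\gamma/2,\qquad\rho=\rho_s(\lambda).\]
We have $\rho_t(\ell+x)\le(k+1)x$ for $x\ge0$, and $\rho_s(\ell+2)\ge1$ by~\eqref{eq:epoch}. Hence $\frac1{k+1}\le\gamma\le2$ and $\rho_s(\mu)<1\le\rho$. The phase continues as long as the epoch does and
\begin{equation}\label{eq:continue}
\Psi_s(\lambda)-\Psi_t(\lambda)\le\frac{\delta\rho}{8}\qquad\text{and}\qquad\Psi_s(\mu)-\Psi_t(\mu)\le\delta.
\end{equation}

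\paragraph{Blocks.}
Let $N\in[1,k+1]$ be the number of indices $i\ge r$ with $\beta_i<\lambda$, and let $h_*=\rho/(2N)$. Call $i$ \emph{active} if $\lambda-\beta_i\ge h_*$. The active indices are $1,\ldots,b$ for some $b$, and $b\ge r$ because $\lambda-\beta_r\ge\rho/N$. The \emph{weight} of an active index $i$ is $\lambda-\beta_i$ rounded down to one of $h_*,2h_*,4h_*,\ldots$. Call $i$ a \emph{core} index if $i\le r$ and $\beta_i\le\ell+\gamma/4$.

Partition the active indices into \emph{blocks} according to their weight and whether they are core. There are at most two blocks of each weight. For block $j$, let $h_j$ be its weight and let $\Pi_j$ project onto the span of its vectors $u_i$. For $t$ in the phase, define
\[E_t=(B_s-\lambda I)_++B_t-B_s,\qquad F_{j,t}=E_t(E_t+h_jI)^{-1}.\]
Both are nondecreasing in $t$. The full procedure is Algorithm~\ref{alg:main}.

\begin{algorithm}[!htb]
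\caption{One epoch of pointwise consistent low-rank approximation}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each time $t$ of the epoch}
\IF{$t=t_0$ or \eqref{eq:continue} fails}
\STATE Start a phase with $s\gets t$, and compute $\lambda,\mu,\rho$ and the blocks
\STATE Set $U_j\gets\Pi_j$ for all $j$, and initialize \Exchange{} with $u_1,\ldots,u_d$
\ENDIF
\WHILE{$\|U_jF_{j,t}U_j\|>\delta$ for some block $j$}
\STATE Let $z$ be a top unit eigenvector of $U_jF_{j,t}U_j$
\STATE Retire $z$: set $U_j\gets U_j-zz^\top$ and pass $z$ to \Exchange{}
\ENDWHILE
\STATE Let $S_t,W_t$ be the current matrices of \Exchange{}, and let $U_{j,t}\gets U_j$
\STATE $K_t\gets\sum_jF_{j,t}U_{j,t}S_t$ and $R_t\gets W_t(I-K_t)^{-1}$
\STATE Output $V_t\gets(R_tR_t^\top)^{-1/2}R_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.}
We first show that the conditions~\eqref{eq:continue} limit the total amount of bending.

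\begin{lemma}\label{lem:budget}
At every time $t$ of a phase,
\[\sum_jh_j\ip{F_{j,t}}{\Pi_j}\le\frac{\delta\rho}8,\qquad\sum_{j\text{ core}}h_j\ip{F_{j,t}}{\Pi_j}\le3\delta.\]
\end{lemma}
\begin{proof}
For $x\in\{\lambda,\mu\}$, put $H=(xI-B_s)_+$ and $E=(B_s-xI)_++B_t-B_s$. Then $E\succeq E_t$ and $xI-B_t=H-E$. Let $J$ project onto the eigenvectors of $B_t$ with eigenvalue below $x$. Since $\Psi_s(x)=\Trace H$ and $\Psi_t(x)=\ip{H-E}J$,
\begin{align*}
\Psi_s(x)-\Psi_t(x)&=\ip EJ+\ip H{I-J}\\
&\ge\sum_{i=1}^d\left((Ju_i)^\top E_t(Ju_i)+(x-\beta_i)_+\|u_i-Ju_i\|^2\right).
\end{align*}
Let $i$ belong to block $j$. For $x=\lambda$ we have $x-\beta_i\ge h_j$, so by~\eqref{eq:parallel} the $i$-th summand is at least $h_ju_i^\top F_{j,t}u_i$. If $i$ is core, then $\mu-\beta_i\ge\gamma/4$, and hence $h_j\le\lambda-\beta_i\le3(\mu-\beta_i)$. So for $x=\mu$ the summand is at least $\frac13h_ju_i^\top F_{j,t}u_i$. Both claims now follow from~\eqref{eq:continue}.
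\end{proof}

Let $c_j$ be the number of vectors retired from block $j$ so far. They are orthonormal vectors in the range of $\Pi_j$, and by monotonicity each still satisfies $z^\top F_{j,t}z>\delta$. So $\delta c_j\le\ip{F_{j,t}}{\Pi_j}$, and at every point of the execution
\begin{equation}\label{eq:retired}
\sum_jh_jc_j\le\frac\rho8,\qquad\sum_{j\text{ core}}h_jc_j\le3.
\end{equation}
Put $\eta_j=\delta\min\{1,\rho/h_j\}$. The stopping rule of the while loop and Lemma~\ref{lem:budget} give
\begin{equation}\label{eq:eta}
\|U_{j,t}F_{j,t}U_{j,t}\|\le\eta_j,\qquad\sum_j\eta_j\le2\delta\sum_{i\ge0}\min\Big\{1,\frac{2N}{2^i}\Big\}\le10\delta L.
\end{equation}
We use these bounds to check that the algorithm is well defined, and in particular that it never runs out of replacements.

\begin{lemma}\label{lem:structure}
At most $b-r\le N-1\le k$ vectors are retired in a phase. At every time, $S_t=\sum_jS_{j,t}$ for projections $S_{j,t}\preceq U_{j,t}$, with equality for core blocks. Moreover, $K_t=\sum_jF_{j,t}S_{j,t}$ and $\|K_t\|\le\frac12$.
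\end{lemma}
\begin{proof}
Inactive indices contribute at most $Nh_*=\rho/2$ to $\rho$. So the indices $r,\ldots,b$ have total weight at least $\rho/4$, and these are the $b-r+1$ smallest weights. Since $c_j$ is at most the size of block $j$, the sum $\sum_jh_jc_j$ is the weight of some set of $c=\sum_jc_j$ active indices. By~\eqref{eq:retired}, $c\le b-r$.

Thus $r\le\nu(c)\le b$, and each vector in the spanning set defining $T^{(c)}$ lies in the range of a single $\Pi_j$. So $T^{(c)}$ is a sum of projections $T_j\preceq\Pi_j$, and $S_{j,t}=T_j-(\Pi_j-U_{j,t})\preceq U_{j,t}$. For a core block, $T_j=\Pi_j$ because $\nu(c)\ge r$. The formula for $K_t$ follows. Finally, by~\eqref{eq:eta},
\[\|K_tq\|\le\sum_j\sqrt{\eta_j}\,\|\Pi_jq\|\le\sqrt{10\delta L}\,\|q\|\le\tfrac12\|q\|.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:correct}
At every time $t$ of a phase, $\ip{B_t}{I-P_t}\le\OPT_s+10\le(1+\eps)\OPT_t$.
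\end{lemma}
\begin{proof}
We drop the subscript $t$. The kernel of $V$ is the image under $I-K$ of the range of $S$. So $Q=I-P$ is the projection onto the range of
\[Y=(I-K)S=\sum_j(I-F_j)S_j.\]
We have $B=\lambda I+E-(\lambda I-B_s)_+$ and $\Trace Q=r$, while $\OPT_s=r\lambda-\sum_{i\le r}(\lambda-\beta_i)$ and $\beta_r<\lambda$. Therefore
\begin{equation}\label{eq:excess}
\ip BQ-\OPT_s\le\ip EQ+\sum_{i\le r}(\lambda-\beta_i)\|Pu_i\|^2.
\end{equation}
By~\eqref{eq:epoch}, at most $4/\gamma$ indices $i\le r$ are not core.

Consider the first term of~\eqref{eq:excess}. The nonzero singular values of $Y$ are at least $\frac12$, so $Q\preceq4YY^\top=4\sum_j(I-F_j)S_j(I-F_j)$. Also $(I-F_j)E(I-F_j)=h_jF_j(I-F_j)\preceq h_jF_j$. Hence
\[\ip EQ\le4\sum_jh_j\ip{F_j}{S_j}.\]
Core blocks contribute at most $3\delta$ to this sum, by Lemma~\ref{lem:budget}. Their weights are at least $3\gamma/8$, so by~\eqref{eq:retired} at most $8/\gamma$ vectors have been retired from them. As $\rank S=r$, the non-core $S_j$ have total rank at most $4/\gamma+8/\gamma$. A non-core index has $\beta_i\ge\ell$ and thus weight at most $\gamma$, and $\ip{F_j}{S_j}\le\delta\rank S_j$. So the non-core blocks contribute at most $12\delta$, and $\ip EQ\le60\delta$.

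In the second term of~\eqref{eq:excess}, the non-core indices contribute at most $\frac4\gamma\cdot\frac{3\gamma}4=3$. For a core block, $P(I-F_j)S_j=PY\Pi_j=0$, so
\[\|P\Pi_j\|_F^2\le c_j+\|PS_j\|_F^2=c_j+\|PF_jS_j\|_F^2\le c_j+\ip{F_j}{\Pi_j}.\]
Since $\lambda-\beta_i\le2h_j$ on block $j$, the core indices contribute at most $6+6\delta$. The total is at most $9+66\delta\le10$.
\end{proof}

\paragraph{Recourse.}
We begin by counting phases.

\begin{lemma}\label{lem:count}
An epoch has $O(L^2/\delta)=O(L^{11})$ phases.
\end{lemma}
\begin{proof}
All thresholds $\lambda,\mu$ of the epoch are among the $O(L)$ numbers $x=\ell+2^i$ with $\frac1{2(k+1)}\le2^i\le2$. For such $x$, let
\[\Phi_t(x)=\Psi_t(x)-\sum_{i<r}(x-\beta_i(t_0))_++2.\]
This is nonincreasing in $t$. By~\eqref{eq:epoch}, throughout the epoch,
\[1\le\rho_t(x)+1\le\Phi_t(x)\le\rho_t(x)+2\le2k+4.\]
At the start of a phase, therefore, $\Phi_s(\lambda)\le3\rho$ and $\Phi_s(\mu)\le3$. If the next phase starts at a time $t$ of the same epoch, then~\eqref{eq:continue} fails, so $\Phi_t(x)\le(1-\frac\delta{24})\Phi_s(x)$ for $x=\lambda$ or $x=\mu$. For each $x$ this can happen only $O(L/\delta)$ times.
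\end{proof}

Next we bound the movement within a phase in Frobenius norm. Besides giving the total recourse, this will remove the stream length from the logarithmic losses of Section~\ref{sec:simple}.

\begin{lemma}\label{lem:length}
Summing over the steps inside a phase,
\[\sum_t\|\Delta P_t\|_F^2=O(N),\qquad\sum_t\left(\|\Delta V_t\|_F+\|\Delta P_t\|_F\right)=O(k).\]
The implied constants do not depend on $c_0$.
\end{lemma}
\begin{proof}
Since $\|K_t\|\le\frac12$, the singular values of $R_t$ lie in $[\frac23,2]$. The resolvent identity and~\eqref{eq:lip} with $f(x)=x^{-1/2}$ give
\[\|\Delta V_t\|_F+\|\Delta P_t\|_F=O(\|\Delta W_t\|_F+\|\Delta K_t\|_F).\]
By Lemmas~\ref{lem:exchange} and~\ref{lem:structure}, the quantities $\|\Delta W_t\|_F$ and $\|\Delta S_t\|_F$ sum to $O(N)$, and so do their squares. Now write
\[\Delta K_t=\sum_jF_{j,t-1}\Delta S_{j,t}+\sum_j\Delta F_{j,t}S_{j,t}.\]
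Within each sum the terms have orthogonal row spaces. In particular, the first sum has Frobenius norm at most $\|\Delta S_t\|_F$. For the second,
\begin{equation}\label{eq:step}
\|\Delta F_{j,t}S_{j,t}\|_F^2\le\min\{1,\Trace\Delta F_{j,t}\}\cdot\ip{\Delta F_{j,t}}{\Pi_j}.
\end{equation}
By Lemma~\ref{lem:budget}, the sum of~\eqref{eq:step} over $j$ and $t$ is at most $\delta\rho/(8h_*)=\delta N/4$. This proves the first claim.

For the second, let $F_*=E_t(E_t+h_*I)^{-1}$. Then $F_{j,t}\preceq F_*\preceq(h_j/h_*)F_{j,t}$ for all $j$. There are at most $k$ inactive indices, so
\[\Trace F_{j,t}\le\Trace F_*\le k+\sum_{j'}\frac{h_{j'}}{h_*}\ip{F_{j',t}}{\Pi_{j'}}\le k+\frac{\delta N}4\le2k.\]
Applying Cauchy--Schwarz to~\eqref{eq:step} gives $\sum_t\|\Delta F_{j,t}S_{j,t}\|_F\le\sqrt{k\delta\rho/(4h_j)}$. The weights grow geometrically from $\rho/(2N)$, so the sum over $j$ is $O(\sqrt{kN})=O(k)$.
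\end{proof}

We now show that each vector experiences an entire phase as a constant amount of movement.

\begin{lemma}\label{lem:phase}
If $c_0$ is small enough, then within any phase each of $\Drift(P_tq)$, $\Drift(V_tq)$, and $\Drift(V_t^\top w)$ is at most $64$, for all unit vectors $q$ and $w$.
\end{lemma}
\begin{proof}
\emph{Step 1: thinning the phase.} Let $\tau=O(k)$, with $\tau\ge1$, bound the second sum in Lemma~\ref{lem:length}, and let $\tau_t$ be its partial sum up to time $t$. Group the times into at most $\tau^2+1$ intervals according to $\lfloor\tau\tau_t\rfloor$. Let $\bar V_t$ be the output at the first time of the interval containing $t$. The sequence $V_t-\bar V_t$ has terms of norm at most $1/\tau$ and path length at most $2\tau$. So the drift that it or its transpose induces on a unit vector is at most $\frac2\tau\cdot2\tau=4$. The same holds for $P_t$.

The square root of the drift is a seminorm. It therefore suffices to prove $\vn V\le6$ and $\vn P\le6$ for the subsequence of first times. From now on all sequences are restricted to these $O(k^2)$ times, and Section~\ref{sec:simple} applies with $g=O(L)$. By Lemma~\ref{lem:product}, the norm $\|X\|_\star=2g\vn X$ is submultiplicative. It is also invariant under transposition.

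\emph{Step 2: the correction is small.} Let $\hat K=\sum_jF_jU_j$. By Lemma~\ref{lem:small} and~\eqref{eq:eta}, $\vn{F_jU_j}\le3g\sqrt{\eta_j}$. The $j$-th term depends on its input $q$ only through $\Pi_jq$, so the triangle inequality and Cauchy--Schwarz give $v(\hat K)^2\le\sum_j9g^2\eta_j$. The transposed terms have orthogonal ranges, which gives the same bound on $v(\hat K^\top)^2$. Since $K=\hat KS$ and $\|S\|_\star\le4g$,
\[\|K\|_\star\le24g^3\sqrt{10\delta L}=O(\sqrt{c_0}/L).\]
We fix $c_0$ so that this is at most $\frac1{48g}$. As $\|I-S\|_\star\le6g$, the sequence
\[X=(I-S)\sum_{i\ge1}K^i\]
satisfies $\|X\|_\star\le\frac14$.

\emph{Step 3: orthonormalization.} Since $W=W(I-S)$, we have $R=W(I+X)$. Since $K=KS$, we have $X=XS$, and so $XW^\top=0$. Hence $RR^\top=I+WXX^\top W^\top$. Also $W^\top WX=X$, so $W^\top W$ commutes with $XX^\top$ and
\[V=W(I+XX^\top)^{-1/2}(I+X)=W(I+G),\]
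where
\[G=X+\sum_{i\ge1}\binom{-1/2}{i}\left((XX^\top)^i+(XX^\top)^iX\right).\]
The binomial coefficients have magnitude at most $1$, so $\|G\|_\star\le\frac14+\frac1{15}\cdot\frac54<1$. By Lemmas~\ref{lem:exchange} and~\ref{lem:product}, $\vn V\le\vn W(1+\|G\|_\star)\le6$. Finally, $(I-S)G=G$, so
\[P=(I+G)^\top(I-S)(I+G)=I-S+G+G^\top+G^\top G,\]
and $\vn P\le3+\frac3{2g}\le6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness is Lemma~\ref{lem:correct}. Counting the initial period as a phase, Lemma~\ref{lem:count} gives $O((1+\Lambda/\eps)L^{11})$ phases. Fix any subsequence of times. By Lemmas~\ref{lem:exchange} and~\ref{lem:phase}, the increments within one phase contribute $O(1)$ to each of the three drifts. At most one increment enters each phase from an earlier one, and it contributes at most $4$.
\end{proof}

For integer matrices we need one more observation, which makes the transitions between phases cheap when the rank is close to $k$.

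\begin{lemma}\label{lem:rowspace}
After the initial period, the range of $P_t$ lies in the row space of $A_t$.
\end{lemma}
\begin{proof}
Let $x\in\ker B_t$. For $s\le t'\le t$ we have $B_{t'}x=0$, so $E_{t'}x=0$ and $F_{j,t'}x=0$ for all $j$. Since $\beta_r(s)>0$, all indices with $\beta_i(s)=0$ lie in a single core block $j$, and $\Pi_jx=x$. As long as $U_jx=x$, the range of $U_jF_{j,t'}U_j$ is orthogonal to $x$, so a retirement preserves $U_jx=x$. Hence $S_{j,t}x=x$ and $(I-K_t)S_tx=x$, which means that $P_tx=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
By Lemma~\ref{lem:length}, a phase has total recourse $O(N)=O(k)$, and the step that leaves it costs at most $2k$. The initial period also costs $O(k)$. This proves the first bound.

Now let $A$ be an integer matrix, undo the rescaling, and put $\Gamma=ndM^2$, so that $\Trace B_t\le\Gamma$. The product of the nonzero eigenvalues of $B_t$ is, up to sign, a nonzero coefficient of its characteristic polynomial, and so is at least $1$. For an epoch starting at $t_0$, define $y$ by $2\OPT_{t_0}=\Gamma^{-y}$. There are $O(\frac1\eps\log\Gamma)$ epochs with $y<1$, and each costs $O(kL^{11})$.

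Suppose $y\ge1$. At any time of the epoch, at most $k$ eigenvalues exceed $\Gamma^{-y}$. By the product bound, at most $k/y$ eigenvalues lie in $(0,\Gamma^{-y}]$. Thus $1\le\rank A_t-k\le k/y$, and in particular $y\le k$. Every phase has $\lambda\le\ell+\frac\eps5\OPT_{t_0}\le\Gamma^{-y}$ and $\beta_r(s)>0$, so also $N\le k/y$. By Lemma~\ref{lem:rowspace}, the step that leaves a phase moves between two $k$-dimensional subspaces of a space of dimension at most $k+k/y+1$. Passing to their complements in that space shows that it costs at most $2(k/y+1)$. So the epoch costs $O(L^{11}k/y)$.

For each $i\in\{1,\ldots,k\}$ there are $O(\frac1\eps\log\Gamma)$ epochs with $i\le y<i+1$. Summing $k/i$ over $i$ proves the second bound.
\end{proof}

The same product bound gives $\OPT_t\ge1/\Gamma$ once $\rank A_t\ge2k$. Only $O(\frac1\eps\log\Gamma)$ epochs remain from then on, which justifies the remark following Theorem~\ref{thm:main}.

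\section{Pointwise Recourse Lower Bounds}\label{sec:lb}
Both constructions have $d=k+1$, so that $P_t=I-x_tx_t^\top$ for a unit vector $x_t$ whose cost is $x_t^\top B_tx_t$. Two directions take turns at the bottom of the spectrum, and $x_t$ must follow them. Neither argument requires the solutions to be computed online.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\alpha=1+4\eps$. Insert sufficiently large multiples of $e_3,\ldots,e_d$, and then $e_1$ and $\sqrt\alpha\,e_2$. The first nonzero optimal cost is $1$. Each of the next $\lfloor\Lambda_0/(4\eps)\rfloor$ rows is the multiple of $e_1$ or $e_2$ that multiplies the smaller of the first two diagonal entries of $B_t$ by $\alpha^2$. After $i$ such rows, the smallest eigenvalue is $\alpha^i$ and all others are at least $\alpha^{i+1}$. In particular, $\Lambda\le\Lambda_0$.

If $e\in\{e_1,e_2\}$ is the current bottom eigenvector, then the approximation guarantee requires $1+4\eps(1-\ip{x_t}e^2)\le1+\eps$, that is, $\ip{x_t}e^2\ge\frac34$. So $e_1^\top P_te_1$ is alternately at most $\frac14$ and at least $\frac34$, and each of these rows has $\|\Delta P_te_1\|^2\ge\frac14$.
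\end{proof}

Anti-Hadamard matrices have small integer entries and an exponentially small singular value. In the proof of Theorem~\ref{thm:total} they do little harm, because only a few singular values can be that small at the same time. For pointwise recourse, two such values are enough.

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Write $d=2m$ with $m\ge2$, and split the coordinates into two groups of size $m$. Let $C\in\R^{(m-1)\times m}$ have rows $e_i-2e_{i+1}$. Its kernel is spanned by $u=(1,\frac12,\ldots,2^{-(m-1)})$. The triangle inequality gives $\|C^\top y\|\ge\|y\|$, so the nonzero singular values of $C$ are at least $1$. Let $q_1,q_2\in\R^d$ be the copies of $u/\|u\|$ in the two groups.

The first part of the stream consists of $p$ copies of the rows of $C$ in each group, where $p$ is chosen below. The second part consists of $n'$ standard basis vectors. Let $D$ be the Gram matrix of those inserted so far, and call $\omega_a=\|u\|^2q_a^\top Dq_a$ the load of group $a$. Inserting the $i$-th basis vector of a group adds $4^{-(i-1)}$ to its load.

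The second part starts with $\lceil1/\eps\rceil$ copies of the last basis vector of each group, and then proceeds in rounds. Let $\omega$ be the larger load at the start of a round. If $\eps\omega>1$, we stop. Otherwise $4^{-(m-1)}\le\eps\omega\le1$, so some basis vector adds an amount in $(\eps\omega/4,\eps\omega]$. We insert it into the lighter group until the load of that group is at least $(1+16\eps)\omega$. The new load is at most $(1+17\eps)\omega$. So at the start of each round the lighter load is at least $(1-17\eps)\omega$, and the round has at most $132$ rows. Initially $\eps\omega\le2\cdot4^{-(m-1)}$, so there are $\Theta(k/\eps)$ rounds, at least two of them, and $n'=O(k/\eps)$. Set $p=\lceil n'/\eps\rceil+n'$. The stream then has $O(k^2/\eps^2)$ rows.

Consider the end of a round, say with $\omega_2\ge(1+16\eps)\omega_1$. Put $\xi_a=q_a^\top Dq_a\le n'$, so that $\OPT_t\le\xi_1$. Write $x_t=a_1q_1+a_2q_2+y$ with $y$ orthogonal to $q_1$ and $q_2$. We use $\|f+f'\|^2\ge(1-\eps)\|f\|^2-\frac1\eps\|f'\|^2$, together with $q_1^\top Dq_2=0$ and $\|D\|\le n'$, to get
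\begin{align*}
x_t^\top B_tx_t&\ge(1-\eps)(a_1^2\xi_1+a_2^2\xi_2)+(p-n'/\eps)\|y\|^2\\
&\ge(1-\eps)\,\xi_1\left(1+16\eps(1-a_1^2)\right).
\end{align*}
This must be at most $(1+\eps)\xi_1$, which forces $a_1^2\ge\frac34$. Symmetrically, $a_2^2\ge\frac34$ at the end of the next round. So $q_1^\top P_tq_1$ changes by at least $\frac12$ during every round after the first. By Cauchy--Schwarz, each such round contributes at least $\frac1{4\cdot132}$ to $\sum_t\|\Delta P_tq_1\|^2$, for a total of $\Omega(k/\eps)$.
\end{proof}

\begin{thebibliography}{BGKL15}
\bibitem[AD69]{AD69} W.~N. Anderson and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26, 1969.
\bibitem[BDM$^+$20]{BDM20} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P. Woodruff, and S.~Zhou. Near optimal linear algebra in the online and sliding window models. In \emph{FOCS}, 2020.
\bibitem[BGKL15]{BGKL15} C.~Boutsidis, D.~Garber, Z.~Karnin, and E.~Liberty. Online principal components analysis. In \emph{SODA}, 2015.
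\bibitem[BLVZ19]{BLVZ19} A.~Bhaskara, S.~Lattanzi, S.~Vassilvitskii, and M.~Zadimoghaddam. Residual based sampling for online low rank approximation. In \emph{FOCS}, 2019.
\bibitem[CFH$^+$25]{CFH25} D.~Chakraborty, H.~Fichtenberger, B.~Haeupler, S.~Lattanzi, A.~Norouzi-Fard, and O.~Svensson. Clustering with label consistency. arXiv:2512.19654, 2025.
\bibitem[CW09]{CW09} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.
\bibitem[FLNS21]{FLNS21} H.~Fichtenberger, S.~Lattanzi, A.~Norouzi-Fard, and O.~Svensson. Consistent $k$-clustering for general metrics. In \emph{SODA}, 2021.
\bibitem[GGM25]{GGM25} A.~Gadekar, A.~Gionis, and T.~Marette. Label-consistent clustering for evolving data. arXiv:2512.15210, 2025.
\bibitem[KL15]{KL15} Z.~Karnin and E.~Liberty. Online PCA with spectral bounds. In \emph{COLT}, 2015.
\bibitem[LL12]{LL12} A.~Lewko and M.~Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. \emph{J. Funct. Anal.}, 262, 2012.
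\bibitem[LV17]{LV17} S.~Lattanzi and S.~Vassilvitskii. Consistent $k$-clustering. In \emph{ICML}, 2017.
\bibitem[MNP23]{MNP23} B.~Moseley, H.~Newman, and K.~Pruhs. Online $k$-median with consistent clusters. arXiv:2303.15379, 2023.
\bibitem[WZ26]{WZ26} D.~P. Woodruff and S.~Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.
\end{thebibliography}

\end{document}
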